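# A Short Proof of Mizuno's Bound for the Simplex Method in Tardos's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Mizuno solves a linear programming (LP) problem by running the dual simplex method with Dantzig's rule inside Tardos's rounding scheme. We give a short proof of his theorem on this algorithm, assuming neither the Kitahara–Mizuno bound nor a proximity theorem. Let the coefficient matrix be an integer $m\times n$ matrix of rank $m<n$, and let $\Delta$ be its largest absolute subdeterminant. The algorithm finds an optimal basic solution or detects that none exists. It solves at most $2(n-m)$ artificial problems, where each feasibility phase counts as one problem. Apart from repetitions caused by degenerate pivots, it generates at most $(m+1)mn^4\Delta^3\log(mn^3\Delta^3)$ basic solutions, which is Mizuno's bound divided by $m$. When the artificial problems are nondegenerate, this also bounds the number of pivots.

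**Keywords:** Linear programming, Dual simplex method, Dantzig's rule, Tardos's algorithm, Total unimodularity.

## 1 Introduction

Mizuno [7] turned the basic algorithm of Tardos [10] into a simplex algorithm for the problem

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge 0. \tag{1}$$

Here $A$ is an integer $m\times n$ matrix of rank $m$, and $b$ and $c$ are real vectors. We suppose $n>m$, since otherwise there is only one basis and no pivot. Let $\Delta$ be the largest absolute value of a subdeterminant of $A$. Theorem 1 of [7] states that the algorithm solves (1) through at most $(m+1)n$ artificial problems and that, if these are nondegenerate, it generates at most

$$(m+1)m^2n^4\Delta^3\log(mn^3\Delta^3) \tag{2}$$

basic solutions. For a totally unimodular matrix, this is polynomial in $m$ and $n$.

The proof in [7] rests on two lemmas of Tardos and on the bound of Kitahara and Mizuno [4, 5], which grew out of work of Ye [11]. Mizuno, Sukegawa, and Deza [8, 9] later gave primal variants of the algorithm. The analysis in [8] quotes the Kitahara–Mizuno bound and a sensitivity theorem. The recently announced strongly polynomial algorithms for general LP (see [6]) use other methods and do not bound simplex pivots.

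We keep Mizuno's algorithm and simplify the three parts of its analysis.

- **Dantzig's rule.** The argument of [5] fixes a primal and a dual optimal solution, shows that the gap contracts, finds a variable that vanishes permanently, and repeats. We keep the contraction and replace the elimination of variables by one formula, which confines a gap to $m$ intervals (Lemma 1). No optimal solution is needed, so unbounded artificial problems are covered too.
- **Removal of columns.** The proof in [7] derives a contradiction from primal and dual optimal solutions of the unrounded problem. We improve an arbitrary feasible solution directly, by the decomposition technique of Cook, Gerards, Schrijver, and Tardos [1] (Lemma 2). This also covers the case where (1) is unbounded.
- **Feasibility.** In [7], the Kitahara–Mizuno bound is applied to each member of a sequence of LP problems, and a further lemma certifies infeasibility. We observe that the sequence is a single run of the usual Phase I method, and count the fractions its objective can equal (Lemma 3).

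We use only Cramer's rule, LP duality, the mechanics of the simplex method [2], and the fact that a pointed polyhedral cone is generated by its extreme rays. We count each Phase I run as one artificial problem. This changes no pivot, and Section 4 shows that the count $(m+1)n$ can fail if the pieces of the run are counted separately.

The artificial problems have the following form. Let $K\subset N=\{1,\dots,n\}$ be such that the matrix $A_K$ of the columns $a_i$ $(i\in K)$ has rank $m$. Let $\bar d$ be an integer vector indexed by $K$ with $\|\bar d\|_\infty\le n^2\Delta$. Consider

$$\min\ \bar d^Tx\quad\text{subject to}\quad A_Kx=b,\ x\ge0 \tag{3}$$

and its dual

$$\max\ b^Ty\quad\text{subject to}\quad A_K^Ty+z=\bar d,\ z\ge0. \tag{4}$$

A basis $B\subset K$ determines basic solutions $x$ and $(y,z)$, possibly infeasible, through $x_{K-B}=0$ and $z_B=0$. Put

$$\gamma=(m+1)n^2\Delta^2,\qquad \rho=m\gamma\Delta .$$

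If $q=|\det A_B|$, Cramer's rule shows that $qA_B^{-1}a_i$ has integer entries of absolute value at most $\Delta$. Since $z_i=\bar d_i-\bar d_B^TA_B^{-1}a_i$, every basis satisfies

$$1\le q\le\Delta,\qquad qz\text{ is integral},\qquad \|qz\|_\infty\le\gamma. \tag{5}$$

We call a pivot a *move* if it changes $(y,z)$. A run with $T$ moves generates $T+1$ basic solutions, and in a nondegenerate problem every pivot is a move. As in the argument of [7], an *optimal basis* of (1) is a basis whose primal basic solution is optimal. Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

## 2 The algorithm

To *solve* (4), we first run Phase I (Section 3), which finds a dual feasible basis unless (4) is infeasible. We then run the dual simplex method with Dantzig's rule, under which an index with the most negative $x_i$ leaves $B$. This either shows that (4) is unbounded or ends at a basis that is primal and dual feasible. Ties in ratio tests, which occur only under degeneracy, are broken lexicographically, so both runs are finite.

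Mizuno's algorithm is as follows. Whenever a problem (4) turns out to be infeasible or unbounded, it reports that (1) has no optimal solution and stops.

**Algorithm**

**Step 0:** Put $K=N$. If $c$ is integral and $\|c\|_\infty\le n^2\Delta$, take $\bar d=c$. If not, but $c$ lies in the row space of $A$, take any integer vector $\bar d\ge0$ with $\|\bar d\|_\infty\le n^2\Delta$. In these two cases, solve (4), output the final basis, and stop.

**Step 1:** Compute the orthogonal projection $c'$ of $c_K$ onto $\ker A_K$. If $c'=0$, output the basis last found in Step 2 and stop.

**Step 2:** Put $d=(n^2\Delta/\|c'\|_\infty)c'$, and round its components up to obtain $\bar d$. Solve (4). Let $B$ be the final basis, with basic solutions $\bar x$ and $(\bar y,\bar z)$, and put

$$r=d-A_K^T\bar y,\qquad J=\{i\in K\mid r_i\ge n\Delta\}.$$

Replace $K$ by $K-J$ and return to Step 1.

In the second case of Step 0, [7] leaves the signs of $\bar d$ open. We take $\bar d\ge0$ so that (4) is feasible.

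We first bound the length of a dual simplex run. The contraction (7) below is the idea of [5, 11], applied to a different gap. The number $U_t$ is a variant of the bound on the optimal value in [5], and it amounts to pricing the bounds $z_i\le\gamma$. For problems with explicit upper bounds, see [3].

**Lemma 1** *From any dual feasible basis, the dual simplex method with Dantzig's rule makes at most $m(1+\rho\log\rho)$ moves on (4), whether or not (4) is bounded.*

**Proof:** Each move increases $b^Ty$, so the number $T$ of moves is finite. Suppose $T\ge1$. Let $B_t$, $x^t$, and $(y^t,z^t)$ be the basis and the basic solutions just before move $t$, and let $(y^{T+1},z^{T+1})$ be the last dual solution. Since $b=A_Kx^t$ and $(x^t)^Tz^t=0$, every feasible solution of (4) satisfies

$$b^Ty^t-b^Ty=(x^t)^Tz\qquad(1\le t\le T). \tag{6}$$

Put $\mu_t=-\min_i x^t_i>0$. Within $B_t$, the vector $z^{t+1}$ is nonzero exactly at the leaving index, and there it is at least $1/\Delta$ by (5). By (6), move $t$ therefore increases $b^Ty$ by at least $\mu_t/\Delta$.

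Choose the index $s\in\{1,\dots,T\}$ for which

$$U_t=b^Ty^t+\gamma\sum_{i:\,x^t_i<0}|x^t_i|$$

is smallest, and put $g_t=U_s-b^Ty^t$ for $1\le t\le T+1$. For $t\le T$ we have $g_t\le U_t-b^Ty^t\le m\gamma\mu_t$, and hence

$$g_{t+1}\le g_t-\mu_t/\Delta\le(1-1/\rho)\,g_t. \tag{7}$$

On the other hand, (6) for the basis $B_s$ gives

$$g_t=\sum_{i\in B_s}|x^s_i|\,w^t_i,\qquad 
w^t_i=\begin{cases}z^t_i&\text{if }x^s_i\ge0,\\ \gamma-z^t_i&\text{if }x^s_i<0.\end{cases} \tag{8}$$

By (5) and the integrality of $\gamma$, each $w^t_i$ is zero or lies in $[1/\Delta,\gamma]$. In particular $g_{T+1}\ge0$, so $g_1>\dots>g_T>0$ by (7).

Assign to each $t\le T$ an index $i\in B_s$ with the largest $|x^s_i|$ among those with $w^t_i>0$. Then (8) yields

$$|x^s_i|/\Delta\le g_t\le m\gamma\,|x^s_i| .$$

If $t<t'$ receive the same index, this and (7) give $1/\rho\le g_{t'}/g_t\le e^{-(t'-t)/\rho}$, so $t'-t\le\rho\log\rho$. Thus each of the $m$ indices is assigned at most $1+\rho\log\rho$ times. ■

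The next lemma takes the place of Lemmas 1.1 and 1.2 of Tardos [10]. The norm estimate in its proof is hers, and the decomposition is used as in [1].

**Lemma 2** *In Step 2, the set $J$ is nonempty and disjoint from $B$. For every feasible solution $x$ of (3), there is a feasible solution $x'$ with $x'_J=0$ and $c_K^Tx'\le c_K^Tx$.*

**Proof:** Since $r=\bar z-(\bar d-d)$, we have $r_i>-1$ for all $i$, and $r_i\le0$ for $i\in B$. Thus $J\cap B=\emptyset$. As $d$ is orthogonal to $A_K^T\bar y$, we have $\|r\|\ge\|d\|\ge n^2\Delta$. So $|r_i|\ge n\Delta$ for some $i$, and this $i$ belongs to $J$ because $r_i>-1$.

Consider the vectors $u\in\ker A_K$ whose nonzero components have the signs of the corresponding components of $x-\bar x$. They form a pointed polyhedral cone. If an extreme ray has support $S$, then $\ker A_S$ is a line. By Cramer's rule, the ray is therefore generated by an integer vector $u$ with $\|u\|_\infty\le\Delta$. Write $x-\bar x$ as a nonnegative combination of such generators.

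Each generator $u$ is nonnegative outside $B$, where $\bar x$ vanishes, while $|r_i|<1$ inside $B$. Hence $r_iu_i\ge-\Delta$ for all $i$. If $u_j\ne0$ for some $j\in J$, then $u_j\ge1$ and

$$d^Tu=r^Tu\ge n\Delta-(n-1)\Delta>0,$$

so that $c_K^Tu=(c')^Tu>0$.

Drop all such generators from the combination, and add the remaining terms to $\bar x$. The result $x'$ satisfies $A_Kx'=b$, $x'_J=0$, and $c_K^Tx'\le c_K^Tx$. Each $x'_i$ lies between $\bar x_i$ and $x_i$, so $x'\ge0$. ■

## 3 Feasibility and a starting basis

For Phase I, write $z=z^+-z^-$ and consider

$$\min\ \sum_{i\in K}z^-_i\quad\text{subject to}\quad A_K^Ty+z^+-z^-=\bar d,\ \ z^+\ge0,\ z^-\ge0. \tag{9}$$

Any basis of $A_K$ gives a basic feasible solution of (9) when its vector $z$ is split into positive and negative parts. From there we run the simplex method, keeping the free variables $y$ basic. Any improving variable may enter. A variable $z_i^-$ may be deleted whenever its value is zero, and if it is basic then $z_i^+$ takes its place.

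The procedure of [7] is one such run. For the current set $I=\{i\mid z_i<0\}$, it pivots on the face of (9) given by $z^+_I=0$ and $z^-_{K-I}=0$, which is problem (11) of [7]. Shrinking $I$ corresponds to deleting variables $z_i^-$. The procedure reports infeasibility at an optimum of the face where all $z_i^-$ $(i\in I)$ are positive. Our run stops there as well, since each $z_i^+$ $(i\in I)$ then has reduced cost $1$.

**Lemma 3** *Phase I makes at most $(n-m)\gamma\Delta$ moves. It ends at a dual feasible basis if and only if (4) is feasible.*

**Proof:** The columns of $z_i^+$ and $z_i^-$ are opposite unit vectors, so at most one of these two variables is basic. The $m$ indices for which neither is basic form a basis of $A_K$, whose dual basic solution is $(y,z^+-z^-)$. By (5), a positive objective value is thus a fraction $p/q$ with integers $1\le p\le(n-m)\gamma$ and $1\le q\le\Delta$. Every move lowers the objective, so different moves start from different such fractions.

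If $(y,z)$ is feasible for (4), then $(y,z,0)$ is feasible for (9) after any deletions, and the run ends with value zero. Conversely, value zero means that the current basis is dual feasible. ■

The three lemmas give Mizuno's theorem, with the bound (2) divided by $m$.

**Theorem 1** *Let $A$ be an integer $m\times n$ matrix of rank $m<n$. The algorithm decides whether (1) has an optimal solution, and outputs an optimal basis if it does. It solves at most $2(n-m)\le(m+1)n$ artificial problems of the forms (4) and (9). Apart from repetitions caused by degenerate pivots, it generates at most*

$$(n-m)\,n\rho\log\rho\ \le\ (m+1)mn^4\Delta^3\log(mn^3\Delta^3)$$

*basic solutions. If no pivot is degenerate, as is the case under the nondegeneracy assumption of [7], the same number bounds the total number of pivots.*

**Proof:** Suppose first that the algorithm stops in Step 0. If $\bar d=c$, its answer is correct by duality. In the other case, (4) is feasible and $c^Tx$ is constant on the feasible set of (1). Then either (4) is unbounded and (1) is infeasible, or the final basis is feasible and hence optimal.

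Now suppose that Step 1 is reached. Let $P_K$ be problem (1) restricted to the columns in $K$. By Lemma 2 and induction, $A_K$ keeps rank $m$, and every feasible solution of (1) can be replaced by one of $P_K$ with no greater cost. So (1) has an optimal solution exactly when $P_K$ does, and optimal solutions of $P_K$ are optimal for (1). The algorithm can stop in three ways.

- If (4) is unbounded, then $P_K$ is infeasible.
- If (4) is infeasible, then $P_K$ has no optimal solution. Indeed, such a solution would also minimize $d^Tx$, and duality would give $y$ with $A_K^Ty\le d\le\bar d$.
- If $c'=0$, the objective of $P_K$ is constant on its feasible set. The last basis $B$ is primal feasible and still lies in $K$, so it is optimal.

Each execution of Step 2 requires $|K|>m$, and it either stops the algorithm or shrinks $K$. Hence, in all cases, (4) is solved at most $n-m$ times, each time by at most two simplex runs. By Lemmas 1 and 3, these two runs generate at most

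$$(n-m)\gamma\Delta+m(1+\rho\log\rho)+2\ \le\ 2(n-m)\rho+m\rho\log\rho\ \le\ n\rho\log\rho$$

basic solutions, because $\rho\ge m+2$ and $\rho\ge8>e^2$. Finally, $\rho=m(m+1)n^2\Delta^3\le mn^3\Delta^3$. ■

## 4 Concluding remarks

The count $(m+1)n$ is obtained in [7] from the assertion that at most $m$ sets $I$ occur in a feasibility phase. In fact there can be $n-m$ of them. Take

$$A=(1,1,1,1),\qquad b=1,\qquad c=(0,1,8,99)^T.$$

Step 2 is executed three times, with $\bar d$ equal to $(-6,-5,-4,16)$, $(-9,-6,16)$, and $(-16,16)$, and all the artificial problems are nondegenerate. If each Phase I starts from the last column, the three phases pass through $3$, $2$, and $1$ nonempty sets $I$. Counting these separately, together with the three problems (4), gives $9>8=(m+1)n$ problems. Regarding each phase as the single problem (9) restores the count. Our bound on the number of basic solutions does not depend on this convention, since the pivots are the same.

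Lemmas 1 and 3 need no nondegeneracy, but they count only moves. Like [7], we obtain no polynomial bound on the number of degenerate pivots.

## References

[1] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, Sensitivity theorems in integer linear programming, *Math. Program.*, 34, 251–264 (1986)

[2] G. B. Dantzig, *Linear Programming and Extensions*, Princeton University Press (1963)

[3] T. Kitahara, T. Matsui, and S. Mizuno, On the number of solutions generated by Dantzig's simplex method for LP with bounded variables, *Pac. J. Optim.*, 8 (2012)

[4] T. Kitahara and S. Mizuno, On the number of solutions generated by the dual simplex method, *Oper. Res. Lett.*, 40, 172–174 (2012)

[5] T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, *Math. Program.*, 137, 579–586 (2013)

[6] Y. Li, J. Tang, and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026)

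[7] S. Mizuno, A strongly polynomial simplex method for totally unimodular LP, Technical Report 2014-3, Department of Industrial Engineering and Management, Tokyo Institute of Technology (2014). All comparisons above refer to this version.

[8] S. Mizuno, N. Sukegawa, and A. Deza, A primal-simplex based Tardos' algorithm, *Oper. Res. Lett.*, 43, 625–628 (2015)

[9] S. Mizuno, N. Sukegawa, and A. Deza, An enhanced primal-simplex based Tardos' algorithm for linear optimization, *J. Oper. Res. Soc. Japan*, 61, 186–196 (2018)

[10] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.*, 34, 250–256 (1986)

[11] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, *Math. Oper. Res.*, 36, 593–603 (2011)
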